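\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,booktabs,algorithm,algpseudocode}
\newcommand{\tO}{\tilde{O}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}

\begin{document}

\title{Approximate Inner Product Search with Data-Independent Probes Attains the Data-Dependent Hashing Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An index is \emph{query-oblivious} if the cells that a query reads depend on the query and a random seed, but not on the data.
Classical hash tables and Pham's CEOs index are of this kind, so they need only one round of parallel reads.
Data-dependent hashing has polynomially better bounds, but its queries must follow a clustering of the data.

We show that the query need not know the clustering.
Fix $0<\beta<\alpha<1$ and $\delta>0$, and let $\kappa=(\alpha-\beta)/(1-\beta)$.
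Given $n$ unit vectors in $\mathbb{R}^d$ and a unit query, the task is to find inner product at least $\beta$ when inner product at least $\alpha$ exists.
For all $\rho_q,\rho_u\ge0$ with $\sqrt{\rho_q}+\kappa\sqrt{\rho_u}=\sqrt{1-\kappa^2}$, we give a query-oblivious index with construction time and space $\tO(dn^{1+\rho_u+\delta})$ and query time $\tO(dn^{\rho_q+\delta})$.
Each query succeeds with probability $1-o(1)$.
At one end of the curve the index is built in $\tO(dn)$ time.
At the other end a query takes $\tO(d)$ time and reads $O(1)$ cells of polylogarithmically many points.
The curve is optimal among query-oblivious indexes whose cells hold $n^{o(1)}$ data points.
For Euclidean $c$-approximate near neighbor search with oblivious probes, the balanced exponent drops from $1/c^2$ to $1/(2c^2-1)+\delta$.
\end{abstract}

\maketitle

\section{Introduction}

In maximum inner product search (MIPS), we preprocess a set $X\subset\mathbb{R}^d$ of $n$ points so that, for a query $q$, we can quickly find a point $x\in X$ with large $x^\top q$.
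We study the standard approximate version on the unit sphere.
In \emph{$(\alpha,\beta)$-MIPS}, some $x^*\in X$ is promised to have $x^{*\top}q\ge\alpha$, and we must return an $x\in X$ with $x^\top q\ge\beta$.
Data in the unit ball reduce to this case by adding one coordinate~\cite{NS15}.

The simplest indexes compute their memory addresses from the query alone.
This matters when the index is on disk or spread over machines, because the client keeps no model of the data and issues all reads at once.
The best hashing bounds give up this property.
They are attained by decision trees, in which the query repeatedly fetches cluster centers and recomputes its hash relative to them~\cite{AR15,ALRW17}.
This leads to the following question.

\medskip
{\em If a query must choose all of its probes without seeing the data, what is the best trade-off between space and query time?}
\medskip

We answer it for indexes whose cells store data points.
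The answer is exactly the trade-off of data-dependent hashing.
We first review the two lines of work that the result connects.

\subsection{Concomitants of extreme order statistics}

Project a query onto many Gaussian vectors and select those with extreme projections.
The projections of a data point onto the selected vectors are called \emph{concomitants}~\cite{DG74}, and they estimate its inner product with the query.
Pham's CEOs index~\cite{Pham20} uses the names of the selected vectors as an address, and stores there the data points with the best estimates.
Its size for $(1+\epsilon)$-approximate search is $n^{\Theta(1/\epsilon^2)}$.
For a constant number of probes, this is optimal up to the constant in the exponent~\cite{AIP06}.

This design has an asymmetry.
The address is independent of the data, but the points stored there are chosen by comparing all the data.
We determine how much this freedom is worth.

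\subsection{Locality-sensitive hashing}

Consider Euclidean $c$-approximate near neighbor search with space $n^{1+\rho_u+o(1)}$ and query time $n^{\rho_q+o(1)}$, ignoring factors of $d$.
Data-independent hashing and filtering~\cite{AI06,ALRW17,Chr17} achieve
\begin{equation}\label{eq:indep}
(c^2+1)\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=2c .
\end{equation}
The balanced point $\rho_q=\rho_u=1/c^2$ is optimal for locality-sensitive hashing (LSH)~\cite{OWZ14}.
Data-dependent hashing~\cite{AINR14,AR15,ALRW17} improves the curve to
\begin{equation}\label{eq:dep}
c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}.
\end{equation}
A recent account of both settings is~\cite{Tour26}.
The improvement has been attributed to the adaptivity of the query~\cite{LPY16}.
To our knowledge, \eqref{eq:indep} was the best trade-off for probes that are independent of the data.

\subsection{Our contribution}

Our index, \emph{dCEOs}, leaves the query alone and \emph{displaces} the data.
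The query ranks the Gaussian vectors in each of several blocks, and probes every word of indices whose ranks have a small product.
The builder files a data point under the extreme directions of a displaced copy of that point.

The geometric idea is as follows.
Queries that lie in a small cap share a small pool of extreme directions.
Within that pool, the components orthogonal to the center of the cap are still random.
So a fixed random hash already contains a smaller random hash adapted to any given cap, and the query uses it without knowing the cap.
Only the builder has to locate the pool, and the displacement does so.

Let $\alpha,\beta,\delta$ be constants with $0<\beta<\alpha<1$ and $\delta>0$.
Put $\kappa=(\alpha-\beta)/(1-\beta)$ and consider the curve
\begin{equation}\label{eq:curve}
\sqrt{\rho_q}+\kappa\sqrt{\rho_u}=\sqrt{1-\kappa^2},\qquad \rho_q,\rho_u\ge 0 .
\end{equation}
For $\kappa=1-1/c^2$ this is~\eqref{eq:dep}.
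We prove the following.

\begin{enumerate}
\item On every set of unit vectors, dCEOs attains any chosen point of~\eqref{eq:curve}, up to $\delta$ in the exponents, with probes that are independent of the data (Theorem~\ref{thm:main}).
\item At $\rho_u=0$, the construction takes $\tO(dn)$ time and space.
At $\rho_q=0$, a query takes $\tO(d)$ time and reads $O(1)$ cells.
The corresponding bounds of~\cite{ALRW17} have factors $n^{o(1)}$.
\item No query-oblivious index whose cells hold $n^{o(1)}$ data points beats~\eqref{eq:curve}, however the cells are filled (Theorem~\ref{thm:lower}).
In particular, the optimal space exponent of such indexes with constantly many probes is $1/\kappa^2$, in the sense of an infimum.
\item The upper bound extends to near neighbor search in $\ell_p$ for $1\le p\le2$ (Corollary~\ref{cor:lp}).
It also gives exact top-$k$ recall after $\tO(dn)$ preprocessing, for constant $k$ and a constant gap above a nonnegative $(k+1)$st score (Corollary~\ref{cor:topk}).
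\end{enumerate}

Table~\ref{tab:exp} compares the exponents.
As $c\to1$, the space at the fast end is about the fourth root of that given by~\eqref{eq:indep}.
We do not improve the exponents of adaptive data structures.
Our polylogarithmic factors have large degree, and we make no claim about practical performance.

\begin{table}[t]
\caption{Exponents with oblivious probes for Euclidean $c$-approximate search, up to an arbitrarily small $\delta$. Values for $c=2$ are in parentheses.}
\label{tab:exp}
\begin{tabular}{lcc}
\toprule
 & Previous & dCEOs\\
\midrule
Query, $\rho_u=0$ & $\frac{4c^2}{(c^2+1)^2}$ (0.64) & $\frac{2c^2-1}{c^4}$ (0.44)\\[3pt]
Query, $\rho_u=\rho_q$ & $\frac1{c^2}$ (0.25) & $\frac1{2c^2-1}$ (0.14)\\[3pt]
Space, $\rho_q=0$ & $\frac{(c^2+1)^2}{(c^2-1)^2}$ (2.78) & $\frac{c^4}{(c^2-1)^2}$ (1.78)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Model and parameters}

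\begin{definition}
A \emph{query-oblivious index} is a table of $S$ cells, each holding at most $b$ points of $X$.
A random seed, independent of $X$, assigns to each query $q$ a set $\Pi(q)$ of at most $T$ cells.
The builder sees the seed and $X$, and fills the cells in any way.
The query reads $\Pi(q)$ and returns the best point found.
\end{definition}

Success probabilities are over the randomness of the index, for each fixed $X$ and $q$.
We count real arithmetic, elementary functions and random samples at unit cost.

Fix a point $(\rho_q,\rho_u)$ of~\eqref{eq:curve}.
Write $\kappa=\cos\varphi$ with $0<\varphi<\pi/2$, and let $\chi=\arctan\sqrt{\rho_u}$ and $\psi=\varphi-\chi$.
Then $\psi,\chi\in[0,\varphi]$, and~\eqref{eq:curve} becomes
\begin{equation}\label{eq:angles}
\sin^2\psi=\rho_q\cos^2\chi,\qquad \sin^2\chi=\rho_u\cos^2\chi .
\end{equation}
Let $\eta>0$ be a sufficiently small constant, and set
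\begin{gather*}
\xi=\eta^3,\qquad a_0=(\alpha-\beta)/2,\qquad \lambda=a_0^2\kappa^2,\\
D=\lceil(\ln n)^{2/\xi^2}\rceil,\qquad t=\sqrt{2\ln D}.
\end{gather*}
The constants in $O(\xi)$, $O(\eta^2)$ and $O(\eta)$ depend on $\alpha,\beta,\rho_q,\rho_u$, but not on $\eta$.
We take $n$ large in terms of $\eta$.
The notation $\tO$ hides a power of $\log n$ that may depend on all of these constants.

\subsection{Order statistics and their concomitants}

A \emph{block} consists of $D$ independent standard Gaussian vectors $r_1,\dots,r_D\in\mathbb{R}^d$.
For $v\ne0$, let $\rank(v,j)$ be the position of $r_j^\top v$ when the $D$ projections of $v$ are sorted in decreasing order.

\begin{lemma}\label{lem:order}
Let $0\le u\le1-2\xi$, and let $G$ be the $\lfloor D^u\rfloor$th largest of $D$ independent standard normal variables. Then
\begin{align*}
\Prob{G<t\sqrt{1-u-2\xi}}&\le 1/D,\\
\Prob{G>t\sqrt{1-u+2\xi}}&\le D^{-\xi}.
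\end{align*}
\end{lemma}

\begin{proof}
For $y\ge0$, the normal tail at $y$ lies between $e^{-y^2/2}/(3y+3)$ and $e^{-y^2/2}$.
So the number of variables above the first threshold is binomial with mean at least $D^{u+2\xi}/(3t+3)\ge4D^{u+\xi}$.
By the Chernoff bound, it is below $D^u$ with probability at most $\exp(-D^\xi/2)\le1/D$.
The number above the second threshold has mean at most $D^{u-2\xi}$.
Markov's inequality and $\lfloor D^u\rfloor\ge D^u/2$ give the second bound.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $z$ be a unit vector, and let $J$ maximize $r_j^\top z$.
Then $r_J=Mz+N$, where $M=r_J^\top z$ and $N$ is a standard Gaussian vector in $z^\perp$.
For each fixed $v$ with $\|v\|\le1$, with probability $1-O(D^{-\xi^2})$,
\[
|M-t|\le2\xi t,\qquad |N^\top v|\le\xi t,\qquad r_J^\top v\ge t(z^\top v-3\xi).
\]
\end{lemma}

\begin{proof}
The components of the $r_j$ orthogonal to $z$ are independent of $J$, which gives the law of $N$.
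The first bound is Lemma~\ref{lem:order} with $u=0$.
The second is the normal tail bound, and the third follows from the first two.
\end{proof}

\section{Theory of Displaced Concomitants}

For a subspace $U$, write $x=x_U+x_\perp$ with $x_U\in U$ and $x_\perp\perp U$.
When $x_\perp\ne0$, let $\hat x=x_\perp/\|x_\perp\|$.
The subspace will be spanned by cluster centers and known only to the builder.

\subsection{Removing dense directions}

We use a version of the sampling-based decomposition of Andoni and Razenshteyn~\cite{AR15}.
Call $x,y$ \emph{linked} if $|x_\perp^\top y_\perp|\ge\xi^2$; we allow $x=y$.
Call a set $P_0$ \emph{spread} if, for every unit vector $w$, at most $|P_0|/D$ of its points have $|x_\perp^\top w|>2\xi$.

The procedure $\textsc{Split}(P,U)$ starts with $Q=P$ and works in rounds.
In each round it samples $m=\lceil6D^2\ln n\rceil$ \emph{pivots} from $Q$, independently and uniformly.
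Every point of $Q$ that is linked to a pivot leaves $Q$ and joins the \emph{cluster} of the first such pivot.
The procedure stops when a round removes at most half of $Q$ or leaves $Q$ empty.
The final $Q$ is the \emph{remainder} $P_0$.
There are at most $1+\log_2n$ rounds, and they take $\tO(d|P|)$ time when $\dim U=O(1)$.

\begin{lemma}\label{lem:split}
With probability at least $1-1/n$, the remainder is spread.
\end{lemma}

\begin{proof}
In any round, a point linked to more than $|Q|/(2D^2)$ points of $Q$ stays with probability at most $e^{-m/(2D^2)}\le n^{-3}$.
With probability at least $1-1/n$, this never happens.
If $P_0$ is nonempty, it contains at least half of the set $Q$ at the start of the last round.
Hence each of its points is linked to at most $|P_0|/D^2$ of its points.

Fix a unit vector $w$, and let $A=\{x\in P_0:x_\perp^\top w>2\xi\}$. Then
\[
4\xi^2|A|^2\le\Big\|\sum_{x\in A}x_\perp\Big\|^2\le\xi^2|A|^2+|A|\,|P_0|/D^2 ,
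\]
so $|A|\le|P_0|/(3\xi^2D^2)$.
Apply this to $w$ and to $-w$, and use $D\ge\xi^{-2}$.
\end{proof}

\subsection{The displacement}

Let $g\in U$ with $\|g\|\le1$ be the builder's guess for $q_U$. Define
\begin{gather*}
a=\sqrt{1-\|g\|^2},\qquad Z=\sqrt{1+a^2\tan^2\psi},\\
h=\frac gZ,\qquad \sigma=\frac{a^2}{Z^2\cos^2\psi}.
\end{gather*}
Direct calculation gives
\begin{equation}\label{eq:ident}
a^2\le\sigma\le1,\qquad \|h\|^2=1-\sigma,\qquad Z^{-2}=1-\sigma\sin^2\psi .
\end{equation}
The \emph{displaced copy} of a point $x$ with $x_\perp\ne0$ is
\begin{equation}\label{eq:disp}
\tilde x=h+\sqrt\sigma\cos\chi\;\hat x,\qquad\text{so that}\quad \|\tilde x\|^2=1-\sigma\sin^2\chi\ge\kappa^2 .
\end{equation}
Informally, $D^\sigma$ is the size of the pool of directions in use.

In the rest of this section, $q$ is a unit query, $x^*\in P_0\subseteq X$, and we assume the following.
\begin{itemize}
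\item[(H1)] $P_0$ is spread, and $\|x_U-y_U\|\le2\xi$ for all $x,y\in P_0$.
\item[(H2)] $\|g-q_U\|\le\xi$ and $\|g\|\le\|q_U\|$.
\item[(H3)] $x^{*\top}q\ge\alpha$ and $x_U^{*\top}q_U\le\beta+4\xi$.
\end{itemize}
The next lemma finds a direction that is close to $q$ and to $\tilde x^*$, and controls its inner product with most other displaced points.
This direction appears only in the analysis.

\begin{lemma}\label{lem:geom}
We have $a\ge a_0$, and $\|x_\perp\|\ge a_0/2$ for all $x\in P_0$.
There is a unit vector $z$ with the following properties.
\begin{itemize}
\item[(a)] $z^\top q\ge\sqrt{1-\sigma\sin^2\psi}-O(\xi)$, and $z=q$ if $\psi=0$.
\item[(b)] $z^\top\tilde x^*/\|\tilde x^*\|\ge\sqrt{1-\sigma\sin^2\chi}-O(\xi)$, and $z=\tilde x^*$ if $\chi=0$.
\item[(c)] $|z^\top\tilde x-(1-\sigma)|=O(\xi)$ for all but at most $|P_0|/D$ points $x\in P_0$.
\end{itemize}
\end{lemma}

\begin{proof}
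Let $\gamma=x_U^{*\top}q_U$.
By (H3), $x_\perp^{*\top}q_\perp\ge\alpha-\gamma\ge a_0$.
Hence $\|x^*_\perp\|$ and $\|q_\perp\|$ are at least $a_0$.
By (H1), every $x\in P_0$ has $\|x_\perp\|^2\ge a_0^2-4\xi\ge a_0^2/4$.
By (H2), $0\le a^2-\|q_\perp\|^2\le2\xi$.
So $a\ge a_0$ and $\|q_\perp\|=a-O(\xi)$.

The Cauchy--Schwarz inequality gives
\[
\|x^*_\perp\|\,\|q_\perp\|\le1-\|x^*_U\|\,\|q_U\|\le1-\gamma .
\]
The angle $\varphi^*$ between $\hat q$ and $\hat x^*$ therefore satisfies
\[
\cos\varphi^*\ge\frac{\alpha-\gamma}{1-\gamma}\ge\kappa-O(\xi),
\]
because the fraction decreases in $\gamma$.
Thus $\varphi^*\le\varphi+O(\xi)$.
Let $w\perp U$ be the unit vector that divides the arc from $\hat q$ to $\hat x^*$ in the ratio $\psi:\chi$. Then
\[
w^\top\hat q\ge\cos\psi-O(\xi),\qquad w^\top\hat x^*\ge\cos\chi-O(\xi).
\]

Put $z_0=h+\sqrt\sigma\,w$, which is a unit vector by~\eqref{eq:ident}.
Since $\sqrt\sigma\cos\psi=a/Z$,
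\[
z_0^\top q=\frac{g^\top q_U}{Z}+\sqrt\sigma\,\|q_\perp\|\,w^\top\hat q\ge\frac{\|g\|^2+a^2}{Z}-O(\xi).
\]
By~\eqref{eq:ident}, this is the inequality in (a).
For every $x\in P_0$,
\[
z_0^\top\tilde x=1-\sigma+\sigma\cos\chi\;w^\top\hat x .
\]
For $x=x^*$, this is at least $\|\tilde x^*\|^2-O(\xi)$, which gives the inequality in (b).
Since $P_0$ is spread, all but $|P_0|/D$ points have $|w^\top\hat x|\le4\xi/a_0$, which gives (c).

If $\psi>0$, take $z=z_0$.
This includes the case $\chi=0$, where $w=\hat x^*$ and so $z_0=\tilde x^*$.
If $\psi=0$, then $z_0=g+a\hat q$ is within $O(\xi)$ of $q$, and we take $z=q$.
\end{proof}

\subsection{The effect of one block}

Define
\begin{equation}\label{eq:k}
k_q=\lfloor D^{\sigma\sin^2\psi+\eta^2}\rfloor,\qquad k_u=\lfloor D^{\sigma\sin^2\chi+\eta^2}\rfloor,
\end{equation}
except that $k_q=1$ if $\psi=0$, and $k_u=1$ if $\chi=0$.
Given a block, file each point under the top $k_u$ directions of its displaced copy:
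\begin{equation}\label{eq:child}
P_j=\{x\in P_0:\ x_\perp\ne0,\ \rank(\tilde x,j)\le k_u\},\quad 1\le j\le D .
\end{equation}

\begin{lemma}\label{lem:step}
With probability $1-O(D^{-\xi^2})$ over the block, there is an index $J$ such that
\[
\rank(q,J)\le k_q,\qquad x^*\in P_J,\qquad |P_J|\le|P_0|\,D^{-\sigma\cos^2\chi+\eta}.
\]
\end{lemma}

The first conclusion concerns the rank for the original query $q$, and the query can compute it without $U$ or $g$.

\begin{proof}
Take $z$ from Lemma~\ref{lem:geom}, and $J,M,N$ from Lemma~\ref{lem:conc}.
The exponents in~\eqref{eq:k} are at most $1-\kappa^2+\eta^2\le1-2\xi$, so Lemma~\ref{lem:order} applies to them.

\emph{The two ranks.}
If $\psi=0$, then $z=q$ and $\rank(q,J)=1$.
Otherwise, let $A=1-\sigma\sin^2\psi$.
With the stated probability, Lemmas~\ref{lem:conc} and~\ref{lem:geom}(a) give $r_J^\top q\ge t(\sqrt A-O(\xi))$.
By Lemma~\ref{lem:order}, the $k_q$th largest projection of $q$ is at most
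\[
t\sqrt{A-\eta^2+2\xi}\le t\big(\sqrt A-\eta^2/2+\xi\big).
\]
Since $\xi=\eta^3$ and $\eta$ is small, $\rank(q,J)\le k_q$.
The same argument with Lemma~\ref{lem:geom}(b) gives $\rank(\tilde x^*,J)\le k_u$, that is, $x^*\in P_J$.

\emph{The size of $P_J$.}
Let $\mathcal E$ be the event that $|M-t|\le2\xi t$ and $|N^\top h|\le\xi t$.
It has probability $1-O(D^{-\xi^2})$.
Fix a point $x$ that satisfies Lemma~\ref{lem:geom}(c).
By Lemma~\ref{lem:order}, except with probability $1/D$, the $k_u$th largest projection of $\tilde x$ is at least
\[
t\,\|\tilde x\|\sqrt{\|\tilde x\|^2-\eta^2-2\xi}\ \ge\ t\big(1-\sigma\sin^2\chi-O(\eta^2)\big).
\]
On $\mathcal E$, we also have
\begin{align*}
r_J^\top\tilde x&=M\,z^\top\tilde x+N^\top h+\sqrt\sigma\cos\chi\;N^\top\hat x\\
&\le t\big(1-\sigma+O(\xi)\big)+\sqrt\sigma\cos\chi\;N^\top\hat x .
\end{align*}
If both bounds hold and $x\in P_J$, then, as $\sigma\cos^2\chi\ge\lambda$,
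\[
N^\top\hat x\ge t\big(\sqrt\sigma\cos\chi-O(\eta^2)\big).
\]
The left side is a centered normal variable of variance at most one.
So this event has probability at most $D^{-\sigma\cos^2\chi+O(\eta^2)}$.
Adding the exceptions to Lemma~\ref{lem:geom}(c), we obtain
\[
\Ex{|P_J|\,\mathbf 1_{\mathcal E}}\le|P_0|\big(D^{-\sigma\cos^2\chi+O(\eta^2)}+2/D\big).
\]
By Markov's inequality and $\sigma\cos^2\chi\le1$, the probability that $\mathcal E$ holds and the size bound fails is at most $3D^{-\eta/2}$.
\end{proof}

\section{Query-Oblivious Algorithms for MIPS}

The seed contains $L=1+\lceil(2/\lambda)\log_Dn\rceil$ independent blocks.
Write $\rank_i$ for ranks in block $i$.
A \emph{word} is a sequence $\omega=(j_1,\dots,j_\ell)\in[D]^\ell$ with $0\le\ell\le L$, and each word names a bucket.
The \emph{cost} of $\omega$ for a query $q$ is $\prod_{i\le\ell}\rank_i(q,j_i)$.
The query probes all words of cost at most $B$, where $B=n^{\rho_q+\delta/2}$ if $\rho_q>0$, and $B=1$ if $\rho_q=0$.

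Let $\Gamma$ be the set of multiples of $\xi^3$ in $[-1,1]$.
For $v\in[-1,1]$, let $\langle v\rangle\in\Gamma$ be $v$ rounded toward zero.
The index is built by the call $\textsc{Indexing}(X,\{0\},0,\text{empty word})$ in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{dCEOs}\label{alg:main}
\begin{algorithmic}[1]
\Function{Indexing}{set $P$, subspace $U$, guess $g$, word $\omega$}
\State Run $\textsc{Split}(P,U)$ to get clusters and a remainder $P_0$
\For{each nonempty cluster $C$, with pivot $y$ and $e=\hat y$}
\For{each $u,v\in\Gamma$ with $\|g\|^2+v^2\le1$}
\State $C_u\gets\{x\in C:\langle x^\top e\rangle=u\}$
\If{$C_u\ne\emptyset$}
\State \Call{Indexing}{$C_u,\ U+\mathbb{R}e,\ g+ve,\ \omega$}\label{ln:pivot}
\EndIf
\EndFor
\EndFor
\State \textbf{if} $P_0=\emptyset$ \textbf{then return}
\State Add a uniformly random point of $P_0$ to bucket $\omega$\label{ln:rep}
\State \textbf{if} $\sqrt{1-\|g\|^2}<a_0$ \textbf{then return}
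\State Compute $P_1,\dots,P_D$ by~\eqref{eq:child}, using block $|\omega|+1$
\For{each $j$ with $0<|P_j|\le|P_0|\,D^{-\sigma\cos^2\chi+\eta}$}\label{ln:test}
\State \Call{Indexing}{$P_j,\ U,\ g,\ \omega j$}\label{ln:hash}
\EndFor
\EndFunction
\Statex
\Procedure{Querying}{query $q$, budget $B$}
\State Sort the projections of $q$ in each block
\State List all words of cost at most $B$
\State Read their buckets and return the best point found
\EndProcedure
\end{algorithmic}
\end{algorithm}

We call each invocation of \textsc{Indexing} a \emph{node}.
A call on line~\ref{ln:pivot} is a \emph{pivot step}, and a call on line~\ref{ln:hash} is a \emph{hash step}.
Pivot steps do not change the word, so the query never has to follow them.

\textbf{Depth:}
A pivot step adds a unit vector $e\perp U$ with $|x^\top e|\ge\xi^2$ for every point $x$ of the child.
Since $\|x\|=1$, a path has at most $K=\lfloor\xi^{-4}\rfloor$ pivot steps.
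Two points of a node differ by at most $2\xi^3$ along each added vector, and hence
\begin{equation}\label{eq:close}
\|x_U-y_U\|\le2\xi^3\sqrt K\le2\xi .
\end{equation}

Consider a path with $\ell$ hash steps, whose parameters are $\sigma_1,\dots,\sigma_\ell$.
All nodes are nonempty, so the test on line~\ref{ln:test} gives
\begin{equation}\label{eq:budget}
\sum_{i\le\ell}(\sigma_i\cos^2\chi-\eta)\le\log_Dn .
\end{equation}
Each term is at least $\lambda-\eta\ge\lambda/2$.
Thus $\ell\le L-1$, and the next block always exists.
Since $D^L\le n^{3/\lambda}$, Equations~\eqref{eq:angles}, \eqref{eq:k} and~\eqref{eq:budget} show that, over the hash steps of any path,
\begin{equation}\label{eq:products}
\prod k_q\le n^{\rho_q+O(\eta)},\qquad\prod k_u\le n^{\rho_u+O(\eta)} .
\end{equation}
The first product is $1$ if $\rho_q=0$, and the second is $1$ if $\rho_u=0$.
We choose $\eta$ so that both $O(\eta)$ terms are at most $\delta/2$.

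\textbf{Indexing complexity:}
Fix a point $x$, and consider the subtree of nodes that contain it.
Such a node has at most $|\Gamma|$ children in the subtree if $x$ joins a cluster, and at most $k_u$ otherwise.
By induction, the number of leaves is at most the largest product of these bounds along a path.
So $x$ lies in at most
\[
(K+L)\,|\Gamma|^K\,n^{\rho_u+\delta/2}
\]
nodes, and the last factor is absent if $\rho_u=0$.
A node costs $\tO(d)$ time per point and stores at most one point.
The construction therefore takes $\tO(dn^{1+\rho_u+\delta/2})$ time and space, or $\tO(dn)$ if $\rho_u=0$.

\textbf{Bucket size:}
A node is determined by its word together with its at most $K$ pivot steps.
Each pivot step is described by the current word length, the cluster and the pair $(u,v)$.
Hence every bucket receives at most
\[
\big(1+Lm(1+\log_2n)|\Gamma|^2\big)^K=\tO(1)
\]
points.
This bound and the indexing bounds hold for every outcome of the random choices.

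\textbf{Query complexity:}
Each probed word has $B/\text{cost}\ge1$.
Summing this ratio over all words bounds the number of probes by
\[
B\sum_{\ell=0}^{L}\Big(\sum_{i=1}^D\frac1i\Big)^{\ell}\le B(L+1)(1+\ln D)^L=Bn^{o(1)} .
\]
The probed words are closed under taking prefixes, so a depth-first search lists them in $\tO(1)$ time each.
If $B=1$, they are the $L+1$ prefixes of a single word.

\textbf{Error analysis:}
Fix $q$ and $x^*$ with $x^{*\top}q\ge\alpha$.
Call a node \emph{aligned} if it contains $x^*$ and $g=\sum_e\langle q^\top e\rangle e$, where $e$ ranges over the vectors added on its path.
An aligned node satisfies (H2), since $\xi^3\sqrt K\le\xi$.
The root is aligned.
We walk down through aligned nodes, revealing each random choice when it is needed.

At an aligned node, the remainder $P_0$ is spread except with probability $1/n$.
If $x^*$ joins a cluster, we move to the child with $u=\langle x^{*\top}e\rangle$ and $v=\langle q^\top e\rangle$.
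This child exists and is aligned.

Otherwise $x^*\in P_0$.
Let $y$ be the point stored on line~\ref{ln:rep}.
Since $P_0$ is spread, $|y_\perp^\top q|\le2\xi$ except with probability $1/D$.
If $y^\top q\ge\beta$, the walk ends successfully.
If not, then by~\eqref{eq:close},
\[
x_U^{*\top}q_U\le y_U^\top q_U+2\xi=y^\top q-y_\perp^\top q+2\xi\le\beta+4\xi .
\]
So (H1)--(H3) hold, and $a\ge a_0$ by Lemma~\ref{lem:geom}.
The walk so far depends only on the first $|\omega|$ blocks and the builder's own coins, so block $|\omega|+1$ is independent of it.
Lemma~\ref{lem:step} gives, except with probability $O(D^{-\xi^2})$, an index $J$ that passes the test on line~\ref{ln:test}, with $x^*\in P_J$ and $\rank_{|\omega|+1}(q,J)\le k_q$.
We move to this child, which is aligned.

The walk visits at most $K+L$ nodes.
At each one, its conditional failure probability is $O(1/\ln^2n)$.
Hence it ends successfully with probability $1-o(1)$.
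By~\eqref{eq:products}, its last word has cost at most $B$, so the query reads that bucket.

\textbf{Constantly many probes:}
If $\rho_q=0$, let $\Lambda=\lceil(\delta/2)\log_Dn\rceil$, and add blocks until their number is a multiple of $\Lambda$.
For each word, round its length up to a multiple of $\Lambda$, and copy its bucket to all extensions of that length.
This multiplies the space by at most $D^\Lambda\le Dn^{\delta/2}$, and the bucket size by at most $\Lambda$.
The query now needs only the prefixes whose length is a multiple of $\Lambda$.
There are $O(1)$ of these.

\textbf{The table:}
Let $S_0$ be the bound obtained above on the number of nonempty buckets.
Map words to $S=S_0\lceil\ln n\rceil$ cells by an independent universal hash function, which is part of the seed.
A cell keeps one of the nonempty buckets mapped to it, including the coordinates of its points.
The bucket needed by the query collides with another nonempty bucket with probability at most $1/\ln n$.
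All addresses are now functions of $q$ and the seed.

This proves our main result.

\begin{theorem}\label{thm:main}
Fix $0<\beta<\alpha<1$, $\delta>0$, and a point $(\rho_q,\rho_u)$ of the curve~\eqref{eq:curve}.
For sets of at most $n$ unit vectors in $\mathbb{R}^d$, there is a query-oblivious index with $b=\tO(1)$ that answers each $(\alpha,\beta)$-MIPS query with probability $1-o(1)$.
Its construction time and space are $\tO(dn^{1+\rho_u+\delta})$, and its query time is $\tO(dn^{\rho_q+\delta})$.

If $\rho_u=0$, the construction time and space are $\tO(dn)$.
If $\rho_q=0$, the query takes $\tO(d)$ time and reads $O(1)$ cells.
\end{theorem}

\subsection{Optimality among query-oblivious indexes}

The lower bound adapts the hypercontractive method of~\cite{PTW10,ALRW17}.
The builder may choose the contents of a cell after seeing all of $X$, so we bound the best choice among $n$ points.

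\begin{theorem}\label{thm:lower}
Fix $0<\beta<\alpha<1$ and $\rho_q,\rho_u\ge0$.
Suppose that a query-oblivious index with $b=n^{o(1)}$, $S\le n^{1+\rho_u+o(1)}$ and $T\le n^{\rho_q+o(1)}$ solves $(\alpha,\beta)$-MIPS in dimension $1+\lceil\ln^2n\rceil$ with probability $\Omega(1)$.
Then $\sqrt{\rho_q}+\kappa\sqrt{\rho_u}\ge\sqrt{1-\kappa^2}$.
\end{theorem}

\begin{proof}
Fix $\theta\in(\kappa,1)$, and choose $\beta'\in(0,\beta)$ with $\beta'+(1-\beta')\theta>\alpha$.
Let $d'=\lceil\ln^2n\rceil$.
Identify $v\in\{\pm1\}^{d'}$ with the unit vector $(\sqrt{\beta'},\sqrt{(1-\beta')/d'}\,v)$.

Draw $x_1,\dots,x_n$ independently and uniformly from the cube, and choose $i^*\in[n]$ uniformly.
Obtain $q$ by flipping each coordinate of $x_{i^*}$ independently with probability $(1-\theta)/2$.
By Hoeffding's inequality, with probability $1-o(1)$, the point $x_{i^*}$ has inner product at least $\alpha$ with $q$, and every other point has inner product below $\beta$.
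So the query must read $x_{i^*}$ with probability $\Omega(1)$.

Fix the seed.
For a cell $j$, let $A_j$ be the set of queries in the cube that read it, and let $\mu_j$ be the uniform measure of $A_j$.
Then $\sum_j\mu_j\le T$.
Let $f_j(x)$ be the probability that a noisy copy of $x$ lies in $A_j$.
The Bonami--Beckner inequality~\cite{OD14} states that the noise operator with correlation $\theta$ is a contraction from $L^{p'}$ to $L^p$, where $p=1+u$, $p'=1+\theta^2u$ and $u>0$.
Therefore
\[
\Ex{\max_if_j(x_i)}\le n^{1/p}\|f_j\|_p\le n^{1/p}\mu_j^{1/p'} .
\]
Given $X$ and any filling of the cells, the query reads $x_{i^*}$ with probability at most $(b/n)\sum_j\max_if_j(x_i)$.
Taking expectations and using concavity, we obtain
\[
\Omega(1)\le b\,n^{1/p-1}S^{1-1/p'}T^{1/p'} .
\]
Comparing exponents gives
\[
\theta^2u(1+\rho_u)+\rho_q\ge\frac{u(1+\theta^2u)}{1+u},
\]
which rearranges to $(1+u)\theta^2\rho_u+(1+1/u)\rho_q\ge1-\theta^2$.
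The infimum of the left side over $u>0$ is $(\sqrt{\rho_q}+\theta\sqrt{\rho_u})^2$.
Let $\theta$ decrease to $\kappa$.
\end{proof}

\subsection{Near neighbor search}

Random Fourier features~\cite{RR07} map $\ell_p$ to the sphere without looking at the data; Christiani~\cite{Chr17} uses them for the same purpose.

\begin{corollary}\label{cor:lp}
Fix $1\le p\le2$ and $c>1$.
With $\kappa=1-c^{-p}$, the bounds of Theorem~\ref{thm:main} hold for the following problem in $\ell_p^d$.
A radius $R$ is given at indexing time, and the query must return a point within distance $cR$ if one within distance $R$ exists.
\end{corollary}

\begin{proof}
Let $s>0$ be a small constant.
Draw $w_1,\dots,w_{d'}$ with independent symmetric $p$-stable coordinates, scaled so that $\Ex{\cos(w_i^\top v)}=\exp(-s\|v\|_p^p/R^p)$.
Map $v$ to the unit vector
\[
F(v)=d'^{-1/2}\big(\cos(w_i^\top v),\ \sin(w_i^\top v)\big)_{i\le d'} .
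\]
Then $F(x)^\top F(q)$ is the average of the variables $\cos(w_i^\top(x-q))$.
Take $d'=\Theta(s^{-4}\log n)$.
By Hoeffding's inequality, with probability $1-o(1)$ this average is within $s^2$ of its mean for all $x\in X$.

It now suffices to solve MIPS with $\alpha=e^{-s}-s^2$ and $\beta=e^{-c^ps}+s^2$.
As $s\to0$, the value $(\alpha-\beta)/(1-\beta)$ tends to $1-c^{-p}$.
Keep the ratio $\psi/\varphi$ fixed.
Then the exponents in~\eqref{eq:angles} converge to the desired ones, and a zero exponent stays zero.
The difference is absorbed in $\delta$.
\end{proof}

The case $p=1$ includes Hamming space, where the balanced exponent is $1/(2c-1)+\delta$.

\subsection{Budgeted top-$k$ MIPS}

Pham~\cite{Pham20} asks what recall is possible after $\tO(dn)$ preprocessing.
The next index needs no thresholds in advance.
Let $\tau_{k+1}$ be the $(k+1)$st largest inner product of $q$ with a data point.

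\begin{corollary}\label{cor:topk}
Fix $k\ge1$ and $\delta>0$.
For unit vectors, there is a query-oblivious index, built in $\tO(dn)$ time, that accepts a budget $B\ge1$ with each query and returns at most $k$ points in time $dBn^{o(1)}$.
Suppose that $\tau_{k+1}\ge0$, that $x\in X$ has $x^\top q\ge\tau_{k+1}+\delta$, and that
\[
\log_nB\ge1-\Big(\frac{x^\top q-\tau_{k+1}}{1-\tau_{k+1}}\Big)^2+\delta .
\]
Then $x$ is returned with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Assign each point independently to one of $\lceil k\ln n\rceil$ random groups.
For every group, and every pair $\beta<\alpha$ from a fixed fine grid in $(0,1)$, build the index with $\rho_u=0$.
The query runs all of these with budget $B$ and returns the $k$ best distinct points read.

With probability at least $1-1/\ln n$, no other top-$k$ point is in the group of $x$.
Choose the largest grid value $\alpha\le x^\top q$ and the smallest grid value $\beta>\tau_{k+1}$.
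Then $x$ is the only valid answer in its group.
Since $1-\tau_{k+1}\ge\delta$, a grid that depends only on $\delta$ ensures that $B\ge n^{1-\kappa^2+\delta/2}$.
This is the budget used in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{An application to distributed search}

Suppose that several machines hold separate data sets of at most $n$ points each, as in the peer-to-peer setting of~\cite{Pham20}.
They share the seed and build their tables without communicating.
At $\rho_q=0$, the client broadcasts the word of its top directions, which has $O(L\log D)=O(\log n)$ bits.
Each machine replies with the contents of $O(1)$ cells.
The same message serves every machine, although each table is adapted to its own data and has size $\tO(dn^{1/\kappa^2+\delta})$.

\section{Related Work}

The closest work is that of Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW17}, which builds on~\cite{AINR14,AR15}.
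The curve~\eqref{eq:curve}, and the plan of alternating cluster removal with Gaussian filtering, come from these papers.
Their queries visit the clusters and are recentered in each one.
The new ingredients here are the displacement~\eqref{eq:disp} and Lemma~\ref{lem:step}, which bound the rank of the useful direction for the original query.
They let us remove the clustering from the query algorithm.

Hashing by extreme Gaussian projections appears in~\cite{ER08}, and probing several promising buckets appears in~\cite{Pan06,Lv07,AILRS15}.
Our query is a rank-based multi-probe rule of this kind.
The idea of keeping the addresses fixed while choosing their contents from the whole data set comes from CEOs~\cite{Pham20}, and is also used in Falconn++~\cite{PL22}.
To our knowledge, none of these schemes was shown to reach~\eqref{eq:dep} on worst-case data.

The lower bound of~\cite{OWZ14} concerns hash families chosen independently of the data on both sides, so it does not apply to dCEOs.
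Theorem~\ref{thm:lower} allows any placement of points, but it is not a general cell-probe lower bound: it covers neither encoded cells nor adaptive queries.
Indeed, McCauley~\cite{McC24} beats~\eqref{eq:dep} at near-linear space by using function inversion.

\section{Conclusions}

For MIPS on the unit sphere with constant thresholds, a query that reads only the buckets of its own highly ranked random directions can attain the whole data-dependent hashing trade-off, up to an arbitrarily small loss in the exponents.
All knowledge of the data can stay with the builder.
Among query-oblivious indexes that store short lists of points, no better trade-off is possible.
It remains to be seen whether the large polylogarithmic factors can be reduced enough to make displacement useful in practice.

\begin{thebibliography}{99}
\bibitem{AI06} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS, 2006.
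\bibitem{AILRS15} A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, and L. Schmidt. Practical and optimal LSH for angular distance. NIPS, 2015.
\bibitem{AINR14} A. Andoni, P. Indyk, H. L. Nguyen, and I. Razenshteyn. Beyond locality-sensitive hashing. SODA, 2014.
\bibitem{AIP06} A. Andoni, P. Indyk, and M. P\u{a}tra\c{s}cu. On the optimality of the dimensionality reduction method. FOCS, 2006.
\bibitem{ALRW17} A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017. arXiv:1608.03580.
\bibitem{AR15} A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015. arXiv:1501.01062.
\bibitem{Tour26} L. Becchetti, A. Clementi, L. Gual\`a, E. Natale, L. Pep\`e Sciarria, and A. Straziota. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323, 2026.
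\bibitem{Chr17} T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA, 2017.
\bibitem{DG74} H. A. David and J. Galambos. The asymptotic theory of concomitants of order statistics. Journal of Applied Probability 11, 1974.
\bibitem{ER08} K. Eshghi and S. Rajaram. Locality sensitive hash functions based on concomitant rank order statistics. KDD, 2008.
\bibitem{LPY16} M. Liu, X. Pan, and Y. Yin. Randomized approximate nearest neighbor search with limited adaptivity. SPAA, 2016. arXiv:1602.04421.
\bibitem{Lv07} Q. Lv, W. Josephson, Z. Wang, M. Charikar, and K. Li. Multi-probe LSH: efficient indexing for high-dimensional similarity search. VLDB, 2007.
\bibitem{McC24} S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. ESA, 2024.
\bibitem{NS15} B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. ICML, 2015.
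\bibitem{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OWZ14} R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Transactions on Computation Theory 6, 2014.
\bibitem{Pan06} R. Panigrahy. Entropy based nearest neighbor search in high dimensions. SODA, 2006.
\bibitem{PTW10} R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010. arXiv:1005.0418.
\bibitem{Pham20} N. Pham. Sublinear maximum inner product search using concomitants of extreme order statistics. arXiv:2012.11098, 2020.
\bibitem{PL22} N. Pham and T. Liu. Falconn++: a locality-sensitive filtering approach for approximate nearest neighbor search. NeurIPS, 2022.
\bibitem{RR07} A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
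\end{thebibliography}

\end{document}
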